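# Feature space sketching along the regularization path

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features a sketch of logistic regression must keep when the regularization parameter is chosen after sketching. If the condition number is at most $\kappa$ over the range of parameters, the worst-case number of features needed for relative forward error $\epsilon$ is $\epsilon^{-1/s(\kappa)+o(1)}$. The exponent $1/s(\kappa)$ lies strictly between $2/3$ and $1$, and tends to these values as $\kappa\to1$ and $\kappa\to\infty$. We characterize it by a one-dimensional Sobolev inequality for the logistic function. For the squared hinge loss we obtain the closed form $s(\kappa)=1+\frac2\pi\arctan\kappa^{-1/2}$.

## 1 Introduction

A logistic regression problem is rarely solved only once. The regularization parameter is usually tuned, so a reduced set of features has to serve many values of it.

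Formally, let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $y\in\{-1,1\}^n$, and define
$$
\beta_d(\lambda)=\arg\min_{\beta\in\mathbb R^d}\mathcal L_\lambda(\beta),\qquad 
\mathcal L_\lambda(\beta)=\sum_{i=1}^n\log\big(1+e^{-y_ix_i^T\beta}\big)+\frac\lambda2\|\beta\|^2. \tag{1}
$$
A feature space sketch is a matrix $P_k\in\mathbb R^{d\times k}$ with orthonormal columns. Replacing $X$ by $XP_k$ gives the sketched solution
$$
\beta_k(\lambda)=\arg\min_{\beta\in\mathbb R^k}\mathcal L_\lambda(P_k\beta). \tag{2}
$$
Here and below, $\|\cdot\|$ is the Euclidean or spectral norm.

Dexter, Khanna, Raheel and Drineas [5] bounded the forward error $\|P_k\beta_k-\beta_d\|$ for a given $P_k$ and $\lambda$. Their upper and lower bounds agree up to a factor controlled by $\|X\|^2/\lambda$, but they do not say how small $k$ can be. For a single $\lambda$ that question is trivial, since one column parallel to $\beta_d(\lambda)$ gives zero error. We ask it for a sketch that must work for every $\lambda$.

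**Definition 1.** For $\kappa>1$ and $0<\epsilon<1$, let $K(\kappa,\epsilon)$ be the smallest integer with the following property. Whenever $1+\|X\|^2/(4\lambda_0)\le\kappa$, with $n$, $d$ and $y$ arbitrary, some sketch with $k\le K(\kappa,\epsilon)$ satisfies
$$
\|P_k\beta_k(\lambda)-\beta_d(\lambda)\|\le\epsilon\|\beta_d(\lambda)\|\qquad\text{for all }\lambda\ge\lambda_0 .
$$

There are two natural guesses. For least squares, a Krylov subspace of dimension $O(\sqrt\kappa\log(\kappa/\epsilon))$ suffices, and one might expect the same of an analytic loss. For any smooth convex loss, the solutions on a geometric grid span a suitable subspace of dimension $O(\epsilon^{-1}\log(\kappa/\epsilon))$. We show that neither rate is the right one.

### 1.1 Our contributions

**The sketching dimension.** Our main result is a power law whose exponent depends on the condition number.

**Theorem 1.** For every fixed $\kappa>1$,
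$$
K(\kappa,\epsilon)=\epsilon^{-1/s(\kappa)+o(1)}\qquad\text{as }\epsilon\to0,
$$
where $s(\kappa)$ is given by Definition 2. It satisfies $s(\kappa)<3/2$ and, for an absolute constant $C$,
$$
1+\frac1\pi\arcsin\frac1{\sqrt\kappa}\ \le\ s(\kappa)\ \le\ 1+\frac C{\sqrt\kappa}.
$$

The grid bound can therefore be improved by a power of $\epsilon$ at every condition number. For example, $\epsilon^{-4/5+o(1)}$ features serve all $\lambda\ge\|X\|^2/4$. On the other hand, more than $\epsilon^{-2/3}$ features are needed for small $\epsilon$, however close $\kappa$ is to one.

The upper bound comes from linear interpolation of the path at adaptively chosen points. The lower bound applies to every subspace, so retuning the regularization parameter of the sketched problem, a possibility raised in [5], does not help. It already holds on $[\lambda_0,2\lambda_0]$, and for data whose complexity measure $\mu_y(X)$ [13] is at most $2$. Recall that $\mu_y(X)$ is the supremum over $\beta$ of the ratio between the $\ell_1$-norms of the positive and negative parts of $(y_ix_i^T\beta)_i$.

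**Extensions.** In Appendix A we evaluate the exponent for the support vector machine with squared hinge loss.

**Theorem 2.** Replace the loss in eqn. (1) by $\frac12\max\{0,1-y_ix_i^T\beta\}^2$, and the condition in Definition 1 by $1+\|X\|^2/\lambda_0\le\kappa$. Then $K(\kappa,\epsilon)=\epsilon^{-1/s+o(1)}$, where
$$
s=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.
$$

For instance, $\kappa=3$ gives $\epsilon^{-3/4+o(1)}$.

In Appendix B we show that non-linear compression does not improve the exponent. In high dimension, any data structure that reports the logistic path to relative error $\epsilon$ needs $d\cdot\epsilon^{-1/s(\kappa)+o(1)}$ bits.

### 1.2 Related Work

Work following [5] has studied the space and the number of rows needed to approximate the loss [1, 4]. Random feature subspaces at a fixed $\lambda$ are analyzed in [9]. For quadratic objectives, bases of logarithmic size for the whole path are known from reduced basis theory [11] and from sketching [18].

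For logistic regression, the closest results concern path approximation. Giesen et al. [7], Ndiaye et al. [15], and Zhu and Liu [19] reach objective error $\delta$ with $O(\delta^{-1/2})$ grid points, and [7] proves a matching lower bound for piecewise constant approximation of general parametrized problems. In terms of forward error this is the rate $1/\epsilon$. To our knowledge, it was the best rate with constants depending only on $\kappa$. Dong, Grigas and Gupta [6] use $O(\log(1/\epsilon))$ basis functions for an analytic path, with constants that depend on the instance. Theorem 1 shows that those constants cannot be bounded in terms of $\kappa$.

We borrow several ideas from analysis. Bourdaud and Meyer [3] proved that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $s<3/2$; see also Musina and Nazarov [14]. Our Lemma 3 is a sharp form of this on the line, which we believe is new. Its proof uses Hardy's inequality [8] and an inversion argument in the spirit of [10]. We also use the adaptive partitions of Birman and Solomyak [2], the non-linear interpolation argument of Tartar [17], and the averaging over dilations that underlies Calderón's reproducing formula.

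A gain in regularity that depends on a condition number is familiar from elliptic equations [12]. An exponent of the same arctangent form as in Theorem 2 appears there in [16].

## 2 The critical exponent

In this section we define $s(\kappa)$ and bound it. Throughout, $s=1+\theta$ with $0<\theta<1/2$, and $\sigma(z)=1/(1+e^{-z})$.

Let $\mathcal D$ be the set of smooth functions $u:\mathbb R\to\mathbb R$ that equal a constant $u_\infty$ outside a bounded set. Let $\mathcal F\supset\mathcal D$ consist of the continuous functions with finitely many smooth pieces that are constant near $-\infty$ and near $+\infty$. With $\hat v(\xi)=\int v(t)e^{-i\xi t}dt$, put
$$
\langle u,v\rangle_s=\frac1{2\pi}\int|\xi|^{2\theta}\,\widehat{u'}\,\overline{\widehat{v'}}\,d\xi,\qquad
[u]_s^2=\langle u,u\rangle_s=c_\theta\iint\frac{|u'(t)-u'(r)|^2}{|t-r|^{1+2\theta}}\,dt\,dr, \tag{3}
$$
where $c_\theta>0$. These quantities ignore additive constants. They are finite on $\mathcal F$, since $\widehat{u'}(\xi)=O(1/|\xi|)$ there. On $\mathcal D$ they also make sense for $s=3/2$. For vector-valued functions we sum over coordinates.

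Since $\sigma$ is increasing, $u$ and $\sigma(u)$ are positively correlated at $s=1$. For $s>1$ the correlation can be negative, and we measure how negative.

**Definition 2.** Let
$$
m(s)=\sup_{u\in\mathcal D\text{ non-constant}}\frac{-\langle u,\sigma(u)\rangle_s}{[u]_s^2},\qquad
s(\kappa)=\sup\Big\{s\in\big(1,\tfrac32\big):4(\kappa-1)\,m(s)\le1\Big\}.
$$

The following lemma bounds the angle between the parts of a function above and below a level. Its proof is in Appendix C.

**Lemma 3.** Let $u\in\mathcal F$, and suppose that $u^{-1}(b)$ has finitely many components. Then $p=\min\{u,b\}$ and $q=(u-b)^+$ satisfy
$$
|\langle p,q\rangle_s|\le\sin(\pi\theta)\,[p]_s[q]_s .
$$
The constant is optimal: there are non-negative $q\in C_c^\infty(0,\infty)$ for which $\langle q,q(-\cdot)\rangle_s/[q]_s^2$ is arbitrarily close to $\sin(\pi\theta)$.

**Proposition 4.** The function $m$ has the following properties.

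1. $m(1+\theta)\le\frac14\tan^2(\pi\theta)$.
2. $m(1+\theta)\ge c\theta^2$ for all small $\theta$, where $c>0$ is an absolute constant.
3. $m(s)\to\infty$ as $s\uparrow3/2$.
4. If $1<s<s'<3/2$ and $m(s')\le m_0$ with $m_0>0$, then $m(s)<m_0$.

*Proof.* We prove part 1 here and the other parts in Appendix C. Let $p_b=\max\{-b,\min\{u,b\}\}$. Then
$$
\sigma(u)-\tfrac12=\int_0^\infty p_b\cdot(-\sigma''(b))\,db,
$$
and the weight $-\sigma''$ is positive with total mass $1/4$. It therefore suffices to prove $\langle u,p_b\rangle_s\ge-\tan^2(\pi\theta)[u]_s^2$ for almost every $b$. We may assume that the sets $u^{-1}(\pm b)$ are finite, because $\int\#u^{-1}(b)\,db=\int|u'|<\infty$.

Write $u=p_b+q_++q_-$, with $q_+=(u-b)^+$ and $q_-=\min\{u+b,0\}$. Lemma 3 applied to $u$ at the levels $\pm b$ gives $[u]_s\ge\cos(\pi\theta)[q_\pm]_s$. Applied to $\max\{u,-b\}$ at level $b$ and to $\min\{u,b\}$ at level $-b$, it gives $|\langle p_b,q_\pm\rangle_s|\le\sin(\pi\theta)[p_b]_s[q_\pm]_s$. Hence
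$$
\langle u,p_b\rangle_s\ge[p_b]_s^2-2\tan(\pi\theta)[p_b]_s[u]_s\ge-\tan^2(\pi\theta)[u]_s^2 .\qquad\square
$$

The bounds on $s(\kappa)$ in Theorem 1 follow. Part 1 gives the lower bound, since $(\kappa-1)\tan^2(\pi\theta)\le1$ exactly when $\sin^2(\pi\theta)\le1/\kappa$. Part 3 gives $s(\kappa)<3/2$. Parts 2 and 4 give the upper bound for large $\kappa$, and hence for all $\kappa$ after increasing $C$.

Writing $\gamma=4(\kappa-1)$, part 4 and the definition of $s(\kappa)$ also show that
$$
\gamma\,m(s)<1\ \text{ for }1<s<s(\kappa),\qquad \gamma\,m(s)>1\ \text{ for }s(\kappa)<s<\tfrac32. \tag{4}
$$

## 3 Bounding the sketching dimension

We now prove an upper bound in the first case of eqn. (4) and a lower bound in the second. Together they give Theorem 1.

After rescaling $X$, we may assume that $\lambda_0=1$ and $\|X\|^2\le\gamma$. Let $A$ have rows $a_i^T=-y_ix_i^T$, so that $\nabla\mathcal L_\lambda(\beta)=\lambda\beta+A^T\sigma(A\beta)$. By strong convexity, every vector $v$ satisfies
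$$
\|v-\beta_d(\lambda)\|\le\|\nabla\mathcal L_\lambda(v)\|/\lambda. \tag{5}
$$
Constants in this section never depend on $n$, $d$ or $\epsilon$.

### 3.1 Upper bound

**Theorem 5.** If $\gamma\,m(s)<1$, then $K(\kappa,\epsilon)=O(\epsilon^{-1/s}\log(2/\epsilon))$.

*Proof.* We first bound the Sobolev seminorm of a short piece of the path. Fix $\chi\in C_c^\infty(\mathbb R)$ with finitely many intervals of monotonicity, with $|\chi|\le2$, and with $\chi(t)=t$ on $[0,1]$. For $\lambda_1\ge1$ and a constant $\eta\le1/4$ chosen below, let
$$
b(t)=\beta_d\big(\lambda_1(1+\eta\chi(t))\big),\qquad B=\|\beta_d(\lambda_1)\|.
$$
The coordinates of $b$ lie in $\mathcal D$ by the implicit function theorem. Eqn. (5) gives $\|\beta_d(\lambda)-\beta_d(\lambda_1)\|\le|1-\lambda_1/\lambda|B$. Thus $\|b\|\le2B$ everywhere, and $\|b\|\ge B/2$ on $[0,1]$.

The optimality condition reads
$$
b+\lambda_1^{-1}A^T\sigma(Ab)=-\eta\chi b .
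$$
Pair both sides with $b$ in $\langle\cdot,\cdot\rangle_s$. With $\delta=1-\gamma\max\{m(s),0\}>0$, the left side gives
$$
[b]_s^2+\lambda_1^{-1}\sum_{i=1}^n\langle a_i^Tb,\sigma(a_i^Tb)\rangle_s\ \ge\ [b]_s^2-\max\{m(s),0\}\,[Ab]_s^2\ \ge\ \delta[b]_s^2 .
$$
Hence $\delta[b]_s\le\eta[\chi b]_s$.

Multiplication by $\chi$ is bounded on $H^s(\mathbb R)$, and $b-\beta_d(\lambda_1)$ has $L^2$-norm $O(B)$. Summing over coordinates gives $[\chi b]_s\le C_1([b]_s+B)$, where $C_1$ depends only on $s$ and $\chi$. Taking $\eta=\min\{1/4,\delta/(2C_1)\}$, we obtain
$$
[b]_s\le B. \tag{6}
$$

Next we interpolate. For an interval $I\subset[0,1]$, let $E_I$ be the double integral in eqn. (3) for $b$, restricted to $I\times I$. By Cauchy–Schwarz, the error of linear interpolation between the endpoints of $I$ is at most
$$
\frac1{|I|}\iint_{I\times I}\|b'(t)-b'(r)\|\,dt\,dr\le|I|^{s-1/2}E_I^{1/2}.
$$
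Put $\epsilon'=\epsilon/(2\sqrt\kappa)$. Starting from $[0,1]$, bisect every interval whose interpolation error exceeds $\epsilon'B$. By eqn. (6), the values $E_I$ of disjoint intervals sum to $O(B^2)$. So the number of bisected intervals of length $2^{-j}$ is at most
$$
\min\big\{2^j,\ O\big(2^{-j(2s-1)}/\epsilon'^2\big)\big\}.
$$
Summing over $j$ gives $O(\epsilon'^{-1/s})$ interpolation points. The span of the solutions at these points is within $2\epsilon'\|\beta_d(\lambda)\|$ of $\beta_d(\lambda)$ for all $\lambda\in[\lambda_1,(1+\eta)\lambda_1]$.

We cover $[1,\kappa/\epsilon']$ by $O(\log(2/\epsilon))$ such ranges. For larger $\lambda$, the single vector $A^T\sigma(\mathbf 0)$ suffices, because
$$
\|\beta_d+\lambda^{-1}A^T\sigma(\mathbf 0)\|=\lambda^{-1}\big\|A^T\big(\sigma(A\beta_d)-\sigma(\mathbf 0)\big)\big\|\le\frac{\kappa-1}\lambda\|\beta_d\|.
$$

Let the columns of $P_k$ be an orthonormal basis for the span of all these vectors. The function $\mathcal L_\lambda$ is $\lambda$-strongly convex and $\kappa\lambda$-smooth, and $P_k\beta_k$ minimizes it over the range of $P_k$. Therefore
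$$
\|P_k\beta_k-\beta_d\|\le\sqrt\kappa\,\operatorname{dist}(\beta_d,\operatorname{Range}P_k)\le\epsilon\|\beta_d\|.\qquad\square
$$

### 3.2 A matching lower bound

We choose the path first and then construct data that produce it. This is possible because, once the path is fixed, the optimality condition is linear in the weights of the rows.

A *model* on a separable real Hilbert space is a map
$$
F(w)=\int a\,\sigma(\langle a,w\rangle)\,\nu(da)+Qw-v .
$$
Here $\nu$ is a finite positive measure on rows with $\int\|a\|\,d\nu<\infty$, the operator $Q$ is bounded and positive semidefinite, and $v$ is a vector. The *cost* of the model is the supremum of $\int\langle a,w\rangle^2d\nu+4\langle w,Qw\rangle$ over unit vectors $w$. The next lemma turns a model into an ordinary data set.

**Lemma 6.** Let $F$ have cost less than $\gamma$, and let $\rho>0$. Let $W(\lambda)$, $\lambda\in[1,1+\eta]$, be a continuous curve on which $\langle a,W(\lambda)\rangle$ is bounded uniformly over the rows, and suppose that $\|\lambda W+F(W)\|\le\rho$. Then there are a number $N>0$ and a data set in a finite-dimensional subspace, with $\|X\|^2\le\gamma$ and $\mu_y(X)\le2$, such that
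$$
\|\beta_d(\lambda)/N-W(\lambda)\|\le2\rho\qquad\text{for all }\lambda\in[1,1+\eta].
$$

*Proof.* Each modification below can be made to move the curve, increase the residual $\|\lambda W+F(W)\|$, and increase the cost by arbitrarily small amounts.

First discard the rows of very large norm. The map $F$ is now Lipschitz. Since the curve is compact, some finite-rank orthogonal projection $\Pi$ moves it arbitrarily little. Replace $a,Q,v,W$ by $\Pi a,\Pi Q\Pi,\Pi v,\Pi W$. This replaces $F$ by $\Pi F\Pi$.

Next write $Q=\sum_eq_e\,ee^T$ in an orthonormal eigenbasis. Replace each term by the two rows $\pm re$, each of weight $2q_e/r^2$. Their second moment is $4q_e\,ee^T$, and their contribution to $F(w)$ tends to $q_e\,ee^Tw$ as $r\to0$, uniformly on bounded sets. Similarly, replace the term $-v$ by the row $-rv$ with weight $2/r$. Then approximate the resulting measure by finitely many atoms.

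To control $\mu_y$, add the rows $\pm re$ with weight $r^{-3/2}$ for every basis vector $e$, using a new and much smaller $r$. They change $F$ and the cost by $O(r^{1/2})$. They add the same amount, at least $r^{-1/2}\|\beta\|$, to the numerator and denominator of the weighted ratio defining $\mu_y$. That ratio therefore tends to $1$ uniformly.

Finally, perturb the weights $\nu_j$ of the atoms $a_j$ to rational numbers, and choose $N$ so that every $N^2\nu_j$ is an integer. Let $X=A$ contain $N^2\nu_j$ copies of the row $a_j/N$, all labeled $-1$. Then
$$
A^TA=\sum_j\nu_ja_ja_j^T,\qquad \frac1N\nabla\mathcal L_\lambda(Nw)=\lambda w+\sum_j\nu_ja_j\sigma(a_j^Tw).
$$
Eqn. (5) completes the proof. $\square$

**Theorem 7.** Suppose that $\gamma\,m(s)>1$, and fix an integer $J\ge2$. For every small $\epsilon$, there is a data set with $\|X\|^2\le\gamma$ and $\mu_y(X)\le2$ such that every subspace $\mathcal V$ satisfying
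$$
\operatorname{dist}(\beta_d(\lambda),\mathcal V)\le\epsilon\|\beta_d(1)\|\qquad\text{for all }\lambda\in[1,2]
$$
has dimension $\Omega(\epsilon^{1/J-1/s})$.

Since $\|\beta_d(\lambda)\|$ is non-increasing, the same lower bound holds for $K(\kappa,\epsilon)$.

*Proof.* Choose $u\in\mathcal D$ with
$$
0<\gamma_0:=\frac{[u]_s^2}{-\langle u,\sigma(u)\rangle_s}<\gamma .
$$
Dilation does not change this ratio, so we may assume that $u-u_\infty$ is supported in $(-\pi,\pi)$. Fix $0<g\le1/2$ with $(1+g)\gamma_0+21g<\gamma$, and write $\lambda=1+\tau$.

**Step 1: the target curve.** Let $\mathcal H$ be the real Hilbert space of square-summable complex sequences $(w_j)_{j\in\mathbb Z}$ with $w_{-j}=\overline{w_j}$. Our target is the helix
$$
w(\tau)_j=c_je^{-ij\tau},\qquad c_j=|j|^{-s-1/2}\quad(j\ne0),
$$
where $c_0\ge1$ is a large constant. For a smooth $2\pi$-periodic function $z$ with Fourier coefficients $\hat z_j$, define the row $a(z)=(\hat z_j/c_j)_j$. It satisfies $\langle a(z),w(\tau)\rangle=z(\tau)$.

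Let $a=a(z(\cdot-t))$ for a uniformly random shift $t\in[0,2\pi)$. For every $x\in\mathcal H$ and every continuous function $f$,
$$
\mathbb E\,\langle a,x\rangle^2=\sum_j\frac{|\hat z_j|^2}{c_j^2}|x_j|^2,\qquad
\mathbb E\big[a_j\,f(\langle a,w(\tau)\rangle)\big]=\frac{\hat z_j\,\overline{\widehat{f(z)}_j}}{c_j^2}\,w(\tau)_j. \tag{7}
$$
The first identity is Parseval's. The second follows by substituting $t\mapsto\tau-t$.

**Step 2: the main rows.** For $\omega\ge1$, let $z_\omega^\pm$ be the periodic function equal to $u(\pm\omega t)$ on $[-\pi,\pi]$. We use the rows $a(z_\omega^\pm(\cdot-t))$. The sign and the shift are uniform, and $\omega$ has density $4\pi\alpha\,\omega^{-2s}$, where $\alpha>0$ is defined by
$$
-\alpha\langle u,\sigma(u)\rangle_s=1+g .
$$
Let $U$ and $V$ be the Fourier transforms of $u-u_\infty$ and $\sigma(u)-\sigma(u_\infty)$. Both decay faster than any power.

For $j\ne0$, the $j$-th coefficient of $z_\omega^+$ is $U(j/\omega)/(2\pi\omega)$. That of $\sigma(z_\omega^+)$ is $V(j/\omega)/(2\pi\omega)$, and changing the sign conjugates both. In particular $\|a\|=O(\omega^s)$, so $\int\|a\|\,d\nu<\infty$ because $s>1$.

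Integrate eqn. (7) over $\omega$ and substitute $\xi=|j|/\omega$. The second moment of these rows is diagonal, with entries
$$
\frac\alpha\pi\int_0^{|j|}\xi^{2s}|U|^2\,d\xi\le\alpha[u]_s^2=(1+g)\gamma_0\qquad(j\ne0).
$$
The entry for $j=0$ is $O(c_0^{-2})$, and we choose $c_0$ to make it at most $\gamma_0$.

The same substitution shows that these rows contribute $f_jw(\tau)_j$ to coordinate $j$ of $F$. Here $f_0$ is a constant, and for $j\ne0$,
$$
f_j=\frac\alpha\pi\int_0^{|j|}\xi^{2s}\operatorname{Re}(U\overline V)\,d\xi=-(1+g)+O(|j|^{-p})\quad\text{for every }p. \tag{8}
$$

**Step 3: absorbing the dependence on $\lambda$.** At high frequencies, eqn. (8) balances the fixed regularization parameter $1+g$. We now add terms that bring the variable parameter $\lambda$ up to this value.

Append one real coordinate, whose path $\zeta(\tau)$ is chosen below. The rows of Step 2 are zero in this coordinate. For each $j\ge1$, add the rows $\big(a(\cos j(\cdot-t)),\,1\big)$, with $t$ uniform and total weight $4gc_j^2$. Their norms are integrable, since $\sum c_j<\infty$. By eqn. (7), their cost is at most $\max\{g,\ 4g\sum_{j\ge1}c_j^2\}\le5g$.

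Eqn. (7) with $f=\sigma(\zeta+\cdot)$ shows that these rows contribute $gR(\zeta)\,w(\tau)_j$ to every coordinate $j\ne0$, where
$$
R(\zeta)=\frac1\pi\int_0^{2\pi}\cos t\;\sigma(\zeta+\cos t)\,dt=\frac1\pi\int_0^{2\pi}\sin^2t\;\sigma'(\zeta+\cos t)\,dt .
$$
The function $R$ is smooth, takes values in $(0,1)$, and tends to zero at infinity. So we can fix $\zeta_0$ with $R'(\zeta_0)\ne0$.

Choose distinct $h_1,\dots,h_J>0$ such that
$$
\varphi(\lambda)=\sum_{l=1}^J\frac{h_l\lambda}{\lambda+h_l}
$$
satisfies $\varphi(1)=g(1-R(\zeta_0))$. Since $g\le1/2$, this forces $\sum h_l\le2g$. By the inverse function theorem, there is a smooth $\zeta(\tau)$ on an interval $[0,\tau_0]$, with $0<\tau_0\le1$, such that
$$
\lambda+\varphi(\lambda)+gR(\zeta(\tau))=1+g. \tag{9}
$$

Write $x=(w,\zeta)$, and append $J$ further copies $p_1,\dots,p_J$ of $\mathcal H\oplus\mathbb R$. Let $Q$ be the operator of the quadratic form $\sum_lh_l\|x-p_l\|^2$, and let $v=(0,v_1,\dots,v_J)$, with the $v_l$ still to be chosen. Since $\|Q\|\le4g$, the whole model has cost at most $(1+g)\gamma_0+21g<\gamma$.

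**Step 4: removing the smooth remainder.** Consider the curve
$$
W=(x,p_1,\dots,p_J),\qquad p_l=\frac{v_l+h_lx}{\lambda+h_l}.
$$
In block $p_l$, the residual $\lambda W+F(W)$ equals $\lambda p_l+h_l(p_l-x)-v_l=0$. In block $x$, the operator $Q$ contributes
$$
\sum_lh_l(x-p_l)=\varphi(\lambda)x-\sum_l\frac{h_lv_l}{\lambda+h_l}.
$$
The residual in block $x$ therefore has the form
$$
r(\tau)-\sum_l\frac{h_lv_l}{1+\tau+h_l},
$$
where $r$ does not depend on the $v_l$.

By eqn. (9), $r(\tau)_j=(1+g+f_j)\,w(\tau)_j$ for $j\ne0$. By eqn. (8), the amplitudes of these coordinates decay faster than any power of $j$. The two remaining coordinates of $r$ are smooth functions of $\lambda$ and $\zeta(\tau)$. Hence $r$ is an infinitely differentiable curve in $\mathcal H\oplus\mathbb R$.

The matrix $\big((1+h_l)^{-i}\big)_{1\le i,l\le J}$ is of Vandermonde type, hence invertible. We can therefore choose the $v_l$ to cancel the Taylor coefficients of $r$ at $\tau=0$ of orders $0,\dots,J-1$. The residual is then $O(\tau^J)$ on $[0,\tau_0]$.

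Nothing so far depends on $\epsilon$. Now apply Lemma 6 with $\eta=\epsilon^{1/J}$. It gives a data set with $\|\beta_d/N-W\|=O(\epsilon)$ for $0\le\tau\le\eta$, and in particular $\|\beta_d(1)\|=O(N)$.

Let $\mathcal V$ be as in the theorem, with dimension at most $k$, where $k\ge1$. Projecting onto $\mathcal H$, we obtain a subspace $\mathcal V'$ of dimension at most $k$ with
$$
\operatorname{dist}(w(\tau),\mathcal V')=O(\epsilon)\qquad\text{for }0\le\tau\le\eta. \tag{10}
$$

**Step 5: the helix is far from every subspace.** Fix a non-negative $\psi\in C_c^\infty(0,1)$ with integral one, and let $\Delta=\eta/(2k)$. For $0\le i<2k$, put
$$
\psi_i(\tau)=\Delta^{-1}\psi(\tau/\Delta-i),\qquad w^{(i)}=\int\psi_i(\tau)\,w(\tau)\,d\tau .
$$
For a unit vector $e\in\mathbb R^{2k}$, let $G=\sum e_i\psi_i$. Then $\sum e_iw^{(i)}=(2\pi c_j\hat G_j)_j$.

The supports of the $\psi_i$ are disjoint, so $\|G\|_{L^2}^2=\Theta(1/\Delta)$ and $\|G'\|_{L^2}=O(\|G\|_{L^2}/\Delta)$. By Markov's inequality, at least half of $\sum|\hat G_j|^2$ lies on frequencies $|j|=O(1/\Delta)$. On those frequencies $c_j^2=\Omega(\Delta^{2s+1})$. Thus $\|\sum e_iw^{(i)}\|=\Omega(\Delta^s)$.

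All $2k$ singular values of the matrix with columns $w^{(i)}$ are therefore $\Omega(\Delta^s)$. By the Eckart–Young theorem, the squared distances of its columns from $\mathcal V'$ sum to $\Omega(k\Delta^{2s})$. Each column is an average of points of the helix, so by eqn. (10) the same sum is $O(k\epsilon^2)$. Hence $\Delta=O(\epsilon^{1/s})$, which means $k=\Omega(\epsilon^{1/J-1/s})$. $\square$

By eqn. (4), we may let $s\uparrow s(\kappa)$ in Theorem 5, and let $s\downarrow s(\kappa)$ and $J\to\infty$ in Theorem 7. This proves Theorem 1.

## 4 Future work

For the logistic loss we have characterized and bounded $s(\kappa)$, but we do not know a closed form. Our hard instances have $n$ and $d$ growing as $\epsilon\to0$, and the sharp bound for a prescribed $n$ remains open. We have also not optimized the time needed to construct the sketch.

## References

[1] M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

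[2] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

[3] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

[4] G. Dexter, P. Drineas, and R. Khanna. The space complexity of approximating logistic loss. *NeurIPS*, 2024.

[5] G. Dexter, R. Khanna, J. Raheel, and P. Drineas. Feature space sketching for logistic regression. arXiv:2303.14284, 2023.

[6] Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: learning the optimal solution path. *AISTATS*, 2025.

[7] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[9] J. Lacotte, M. Pilanci, and M. Pavone. High-dimensional optimization in adaptive random subspaces. *NeurIPS*, 2019.

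[10] M. Loss and C. Sloane. Hardy inequalities for fractional integrals on general domains. *J. Funct. Anal.*, 259, 2010.

[11] Y. Maday, A. T. Patera, and G. Turinici. A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.*, 17, 2002.

[12] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17, 1963.

[13] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

[14] R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. *Bull. Math. Sci.*, 9, 2019. arXiv:1701.04425.

[15] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[16] L. C. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 26, 1972.

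[17] L. Tartar. Interpolation non linéaire et régularité. *J. Funct. Anal.*, 9, 1972.

[18] Y. Wang and M. Pilanci. Sketching the Krylov subspace: faster computation of the entire ridge regularization path. arXiv:2210.12212, 2022.

[19] Y. Zhu and R. Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *JMLR*, 22, 2021.

## Appendix A. Extension to the squared hinge loss

**Proof of Theorem 2.** We replace $\sigma(z)$ by $(1+z)^+$ and take $\gamma=\kappa-1$. We first show that the role of $m(s)$ is played by
$$
m_*=\tfrac12\big(\sec(\pi\theta)-1\big),\qquad\text{which satisfies}\quad(1+2m_*)\sin(\pi\theta)=2\sqrt{m_*(1+m_*)} .
$$
Let $u=p+q$ as in Lemma 3, with $b=-1$, so that $q=(1+u)^+$. Then
$$
\begin{aligned}
m_*[u]_s^2+\langle u,q\rangle_s&=m_*[p]_s^2+(1+2m_*)\langle p,q\rangle_s+(1+m_*)[q]_s^2\\
&\ge\big(\sqrt{m_*}\,[p]_s-\sqrt{1+m_*}\,[q]_s\big)^2\ \ge\ 0 .
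\end{aligned} \tag{11}
$$
Conversely, take the nearly extremal $q$ of Lemma 3 and set
$$
u(t)=-1+q(t)-\sqrt{1+1/m_*}\;q(-t). \tag{12}
$$
Both $u$ and $(1+u)^+=q$ lie in $\mathcal D$. The square in eqn. (11) vanishes, so $-\langle u,q\rangle_s/[u]_s^2$ is arbitrarily close to $m_*$.

Suppose that $\gamma m_*<1$. The path $\beta_d(\lambda)$ is continuous and consists of finitely many rational pieces, because the range of $\lambda$ on which a given set of rows is active is defined by finitely many rational inequalities. Hence the coordinates of $b$ and the functions $a_i^Tb$ in Section 3.1 lie in $\mathcal F$, and their level sets have finitely many components. Eqn. (11) applies to them, and the proof of Theorem 5 is otherwise unchanged.

Suppose that $\gamma m_*>1$. Follow the proof of Theorem 7 with $u$ from eqn. (12). The transforms $U$ and $V$ still decay rapidly, and only two details change:

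- In Lemma 6, the weights $2q_e/r^2$ and $2/r$ become $q_e/(2r^2)$ and $1/r$. This only lowers the second moment.
- In Step 3, take $\zeta_0=-1$. On $(-2,0)$, the function $R$ is smooth with $R'>0$ and $0<R<1$. The mean of $(1+\zeta+\cos t)^+$ over $t$, which enters the $\zeta$-coordinate of $r$, is also smooth there.

Finally, $m_*$ is strictly increasing in $\theta$. It equals $1/\gamma$ when $\cos(\pi\theta)=\frac{\kappa-1}{\kappa+1}$, that is, when $\tan(\pi\theta/2)=\kappa^{-1/2}$. $\square$

## Appendix B. General space complexity lower bound

**Corollary 8.** Fix $\kappa>1$. Suppose that a deterministic data structure, built from any instance in $\mathbb R^d$ allowed by Definition 1, returns $\beta_d(\lambda)$ to relative error $\epsilon$ for every query $\lambda\ge\lambda_0$. If $d$ is sufficiently large in terms of $\kappa$ and $\epsilon$, it uses at least $d\cdot\epsilon^{-1/s(\kappa)+o(1)}$ bits in the worst case.

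*Proof.* Take the instance of Theorem 7 with accuracy $8\epsilon$, and use $\|\beta_d(1)\|$ as the unit of length. We can greedily select $k=\Omega(\epsilon^{1/J-1/s})$ points $b_1,\dots,b_k$ of its path, each at distance more than $8\epsilon$ from the span of the earlier ones.

Pad the data with zero columns so that $d\ge2k$, and apply a Haar-random orthogonal matrix $O$ to the rows. The path becomes $O\beta_d(\lambda)$. If $O$ and $O'$ produce the same memory state, then $\|Ob_i-O'b_i\|\le2\epsilon$ for all $i$.

Fix $O'$. Given $Ob_1,\dots,Ob_{i-1}$, the point $Ob_i$ is uniform on a sphere of dimension $d-i$ and radius more than $8\epsilon$. It falls in a given ball of radius $2\epsilon$ with probability at most $4^{-(d-i)}$. Each memory state therefore covers a set of measure at most $4^{-k(d-k)}$, so at least $2k(d-k)\ge kd$ bits are needed. Let $s\downarrow s(\kappa)$ and $J\to\infty$. $\square$

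## Appendix C. Proofs for Section 2

We use the following identity [14, Theorem 2]. If $u,v\in C_c^\infty(\mathbb R)$ have disjoint supports, then
$$
\langle u,v\rangle_s=C_s\iint\frac{u(t)v(r)}{|t-r|^{1+2s}}\,dt\,dr,\qquad C_s=\frac{\Gamma(1+2s)\sin(\pi\theta)}\pi . \tag{13}
$$
Smoothly cutting off a constant tail at scale $L$ changes a function by $O(L^{1/2-s})$ in $[\cdot]_s$. So eqn. (13) also holds for $v\in\mathcal D$ vanishing near the support of $u$.

**Proof of Lemma 3.** Put
$$
H_s=\frac{\Gamma(s+\frac12)^2}{\pi},\qquad B_s=\frac{\Gamma(s+\frac12)^2}{\Gamma(1+2s)},\qquad\text{so that}\quad C_sB_s=H_s\sin(\pi\theta).
$$
For an interval $I=(t_0,t_1)$, let $\rho_I(t)=|t-t_0||t-t_1|/(t_1-t_0)$ for all real $t$. For a half-line with endpoint $t_0$, let $\rho_I(t)=|t-t_0|$. We claim that
$$
[v]_s^2\ge H_s\int v^2\rho_I^{-2s}\qquad\text{for }v\in C_c^\infty(I), \tag{14}
$$
$$
\int_{\mathbb R\setminus I}\frac{\rho_I(r)^{s-1/2}}{|t-r|^{1+2s}}\,dr=B_s\,\rho_I(t)^{-s-1/2}\qquad\text{for }t\in I. \tag{15}
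$$

For $I=(0,\infty)$, eqn. (15) is a beta integral. Eqn. (14) is Hardy's inequality, whose proof we recall because we need it for sharpness. Write $v(t)=t^{s-1/2}\chi(\log t)$. The Riemann–Liouville derivative of order $s$ has symbol $(i\xi)^s$, and it maps $t_+^z$ to $\frac{\Gamma(z+1)}{\Gamma(z+1-s)}t_+^{z-s}$. Plancherel's theorem in the variable $\log t$ gives
$$
[v]_s^2=\frac1{2\pi}\int\left|\frac{\Gamma(s+\frac12+i\xi)}{\Gamma(\frac12+i\xi)}\right|^2|\hat\chi(\xi)|^2\,d\xi. \tag{16}
$$
The reciprocal of the gamma ratio is $\Gamma(s)^{-1}\int_0^1r^{-1/2+i\xi}(1-r)^{s-1}dr$, whose modulus is largest at $\xi=0$. Hence $[v]_s^2\ge H_s\|\chi\|_{L^2}^2$, which is eqn. (14).

For bounded intervals it suffices, by scaling, to treat $I=(0,1)$. Let $v^*(t)=t^{2s-1}v(1/t)$, which lies in $C_c^\infty(1,\infty)$. We have
$$
\int|\xi|^{2s}\,\widehat{v^*}(\xi)\,\widehat{v^*}(-\xi)\,d\xi=\int|\xi|^{2s}\,\hat v(\xi)\,\hat v(-\xi)\,d\xi .
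$$
Indeed, for $-\frac12<s<0$ the right side is a constant multiple of $\iint v(t)v(r)|t-r|^{-1-2s}$, and the identity is the substitution $(t,r)\mapsto(1/t,1/r)$. Both sides are analytic for $\operatorname{Re}s>-\frac12$, so $[v^*]_s=[v]_s$ in our range as well. Since $\rho_{(0,1)}(1/t)=\rho_{(1,\infty)}(t)/t^2$, the same substitution carries eqns. (14) and (15) from $(1,\infty)$ to $(0,1)$.

Now let $I_1,\dots,I_N$ be disjoint open intervals or half-lines, and let $v_i\in C_c^\infty(I_i)$. Define $\phi=\rho_{I_i}^{s-1/2}$ on $I_i$. If $r\in I_l$ and $l\ne i$, then
$$
\rho_{I_l}(r)\le\operatorname{dist}(r,I_i)\le\rho_{I_i}(r).
$$
In eqn. (13), use the inequality
$$
2|v_i(t)v_l(r)|\le v_i(t)^2\frac{\phi(r)}{\phi(t)}+v_l(r)^2\frac{\phi(t)}{\phi(r)} .
$$
Then eqns. (15) and (14) give
$$
\sum_{i\ne l}|\langle v_i,v_l\rangle_s|\le C_sB_s\sum_i\int v_i^2\rho_{I_i}^{-2s}\le\sin(\pi\theta)\sum_i[v_i]_s^2. \tag{17}
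$$
This extends to functions $v_i\in\mathcal F$ that vanish outside $I_i$. Such a function is a $[\cdot]_s$-limit of functions in $C_c^\infty(I_i)$: cut off a constant tail, shrink the support by a dilation, and mollify.

If $p$ or $q$ is constant, the lemma is trivial. Otherwise, apply eqn. (17) to the pieces of $(p-b)/[p]_s\pm q/[q]_s$ on the components of $\{u\ne b\}$. The sum $\Sigma=\sum[v_i]_s^2$ is the same for both signs. With $c=\langle p,q\rangle_s/([p]_s[q]_s)$, we obtain
$$
(1-\sin\pi\theta)\,\Sigma\le2\pm2c\le(1+\sin\pi\theta)\,\Sigma .
$$
Hence $\frac{1+|c|}{1-|c|}\le\frac{1+\sin\pi\theta}{1-\sin\pi\theta}$, that is, $|c|\le\sin(\pi\theta)$.

For sharpness, take $q(t)=t^{s-1/2}\chi(\log t)$ with $\chi=\chi_0(\cdot/L)$, where $\chi_0$ is a non-negative smooth bump and $L\to\infty$. Eqn. (16) gives $[q]_s^2\sim H_s\|\chi\|_{L^2}^2$. Eqn. (13) gives
$$
\langle q,q(-\cdot)\rangle_s=C_s\iint\frac{\chi(t)\chi(r)}{\big(2\cosh\frac{t-r}2\big)^{1+2s}}\,dt\,dr\sim C_sB_s\|\chi\|_{L^2}^2 .
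$$
The ratio tends to $\sin(\pi\theta)$. $\square$

**Proof of Proposition 4, part 2.** Fix a smooth $h:\mathbb R\to[0,1]$ that vanishes exactly on $[-1,1]$, equals $1$ outside $[-2,2]$, and equals $\exp(-(|t|-1)^{-1/2})$ for $|t|$ slightly above $1$. Then
$$
\int_{|t|>1}\log(1/h)<\infty,\qquad|h'|=O\big(h\log^3(e/h)\big),\qquad|h''|=O\big(h\log^6(e/h)\big).
$$
With $\eta=\theta^4$, put
$$
u_0=\log\frac{1+\eta}{h+\eta},\qquad f=\sigma(u_0)=\frac{1+\eta}{1+2\eta+h}.
$$
Thus $0\le u_0\le\log(1/h)$ and $\|u_0\|_{C^2}=O(\log^6(1/\theta))$.

The function $f-\frac12$ is supported in $[-2,2]$ and bounded in $C^5$, uniformly in $\theta$. So the function $G$ with $\hat G=|\xi|^{2s}\widehat{(f-\frac12)}$ is uniformly bounded. On $[-1,1]$, the function $f$ equals its maximum $f_{\max}\ge2/3$. By eqn. (13), for $|t|<1$,
$$
G(t)=C_s\int\frac{f(r)-f_{\max}}{|t-r|^{1+2s}}\,dr\le-c_1\theta,
$$
where $c_1>0$ is an absolute constant.

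Let $\psi\in C_c^\infty(-1,1)$ be non-negative with integral one, and let $u=u_0+M\psi/\theta$. For a large absolute constant $M$,
$$
\langle u,f\rangle_s=\int uG\le\|G\|_\infty\int_{|t|>1}\log(1/h)-c_1M\le-2 .
$$
On the support of $\psi$ we have $e^{-u}\le\eta$, so $\|\sigma(u)-f\|_{C^2}=O(\eta/\theta^2)=O(\theta^2)$. For functions supported in $[-2,2]$, the seminorm $[\cdot]_s$ is at most an absolute constant times the $C^2$-norm. Hence $[u]_s=O(1/\theta)$ and $|\langle u,\sigma(u)-f\rangle_s|=O(\theta)$. For small $\theta$ we conclude that $\langle u,\sigma(u)\rangle_s\le-1$, and so $m(s)=\Omega(\theta^2)$. $\square$

**Proof of Proposition 4, part 3.** Suppose that $m(s)\le m_0$ along a sequence $s\uparrow3/2$, with $m_0>0$. Let $\Psi(z)=(1+m_0)z+\sigma(z)$, a diffeomorphism of $\mathbb R$. Along the sequence, $\langle u,\Psi(u)\rangle_s\ge[u]_s^2$, and hence $[u]_s\le[\Psi(u)]_s$. In the limit,
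$$
[\Psi^{-1}(v)]_{3/2}\le[v]_{3/2}\qquad\text{for all }v\in\mathcal D. \tag{18}
$$
Fix $v_1\in C_c^\infty(\mathbb R)$ with $v_1(t)=t$ on $[-1,1]$. The dilates $Lv_1(t/L)$, $L\ge1$, all have the same seminorm $[\cdot]_{3/2}$. They become orthogonal as the ratio of their scales tends to infinity.

Averaging many widely separated dilates gives a function $v$ with $v(t)=t$ on $[-1,1]$ and with $[v]_{3/2}$ arbitrarily small. But $\Psi^{-1}$ is not affine on $[-1,1]$, so the double integral in eqn. (3) bounds $[\Psi^{-1}(v)]_{3/2}$ below by a positive constant. This contradicts eqn. (18). $\square$

**Proof of Proposition 4, part 4.** Let $\Psi(z)=m_0z+\sigma(z)$ and $T=(\mathrm{id}-\Psi)\circ(\mathrm{id}+\Psi)^{-1}$. Since $m_0\le\Psi'\le m_0+\frac14$, the smooth function $T$ is $L$-Lipschitz for some $0<L<1$. For $u\in\mathcal D$ and $w=u+\Psi(u)$,
$$
[w]_s^2-[T(w)]_s^2=4\langle u,\Psi(u)\rangle_s, \tag{19}
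$$
and the same identity holds for $s'$. The hypothesis therefore says that $[T(w)]_{s'}\le[w]_{s'}$ for all $w\in\mathcal D$.

For $r>0$, define
$$
E(r,w)=\inf_{v\in\mathcal D}\big(\|w-v\|_{L^2}^2+r[v]_{s'}^2\big)=\frac1{2\pi}\int\frac{r|\xi|^{2s'}}{1+r|\xi|^{2s'}}\big|\widehat{w-w_\infty}\big|^2\,d\xi .
$$
The second expression shows that $\int_0^\infty E(r,w)\,r^{-1-s/s'}dr$ is a constant multiple of $[w]_s^2$.

Using $T(v)$ as a competitor in the infimum gives $E(r,T(w))\le L^2E(r/L^2,w)$. Integrating, we get $[T(w)]_s^2\le(1-\delta)[w]_s^2$, where $\delta=1-L^{2-2s/s'}>0$.

By eqn. (19), $4\langle u,\Psi(u)\rangle_s\ge\delta[w]_s^2$. In particular this inner product is non-negative, so $[w]_s\ge[u]_s$. Hence $m(s)\le m_0-\delta/4$. $\square$
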